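# Non-identifiable potentials for parabolic solution maps with an asymptotically flat final datum

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the operator that sends the potential of the backward heat equation on $\mathbb R^n$ to the whole solution at one time. The final datum is prescribed. It is nonnegative, locally Lipschitz, of polynomial growth and positive near infinity, where its logarithmic gradient tends to zero. For every such datum, every $n$ and every $N$, we prove that the operator is at least $N$-to-one over the image of a nonempty open subset of $W^{m,p}$, $mp>n$. Among smooth bounded potentials it has uncountable fibres. If the datum is also subharmonic, the optimal $L^p$ error for reconstructing the potential on the Sobolev ball of radius $R$ is zero for small $R$ and of order $R$ for large $R$. This covers the operator learned numerically by Benth, Detering and Galimberti.

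## 1. Introduction

In this paper we show that a solution operator used in parabolic operator learning cannot be inverted. Fix $T>0$ and a final datum $\phi$, and let $W$ be a Brownian motion in $\mathbb R^n$. The operator is
$$
F(c)(x)=\mathbb E\Big[\phi(x+W_T)\exp\Big(\int_0^T c(x+W_s)\,ds\Big)\Big],\qquad x\in\mathbb R^n ,
$$
the value at time zero of the solution of $\partial_tu+\frac12\Delta u+cu=0$, $u(\cdot,T)=\phi$. Benth, Detering and Galimberti (2024, Prop. 3.8) prove that it is continuous from $W^{m,p}$ to the continuous functions on any compact set. They learn it with Fréchet neural networks for $n=1$, $c\in W^{1,2}$ and $\phi(x)=x^2$. They also propose learned solution maps as a tool for recovering $c$, which represents an interest rate, from prices. It is therefore natural to ask whether continuity can be strengthened to injectivity.

The answer is negative for every datum that is asymptotically flat in the sense of Assumption 2.1. Examples are $|x|^2$, the bond payoff $1$ and the straddle $|x|$. If $mp>n$, then for each $N$ there is a nonempty open set of potentials in $W^{m,p}$ whose fibres have at least $N$ elements. There is also a continuum of smooth bounded potentials with a common solution (Theorem 5.2).

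For data that are also subharmonic, including the three examples, we quantify the loss (Corollary 5.3). A Sobolev ball of large radius $R$ contains $\exp(\kappa R^p)$ well separated potentials with the same solution. On that ball, no reconstruction method improves on the guess $c=0$ by more than a constant factor in worst-case $L^p$ error, even with exact data on all of $\mathbb R^n$.

Recovering a potential from the state at one time is a classical problem. Rundell (1987) and Isakov (1991) proved uniqueness on bounded domains under sign and monotonicity conditions, and Isakov gave a counterexample for the linear problem of recovering a source. Choulli and Yamamoto (1996) obtained generic local well-posedness. Zhang, Zhang and Zhou (2022) proved uniqueness under sign conditions and stability for large observation times. The closest work is Cristofol and Kawano (2026, Sect. 5), who use eigenfunctions to give an example in which the state at one time does not determine the potential. Failure of uniqueness in some configuration is thus known. To our knowledge, it has not been shown for every datum in a general class, with unbounded multiplicity, or on open sets of potentials.

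Our construction starts from a Markov chain with four states for which two vectors of rates give the same solution. We realise the chain inside a small ball, using a smooth potential that acts as a system of thin membranes. Each such ball then carries one bit that the solution does not reveal.

Several tools are borrowed. The fixed point form of the problem and the monotonicity argument in Proposition 2.5 follow Rundell and Isakov. Membranes are known to reduce fast diffusions to Markov chains (see Bobrowski, Kaźmierczak and Kunze 2017). Continuing infinitely many decoupled solutions at once is an idea of MacKay and Aubry (1994). Exponential weights are used as in Combes and Thomas (1973) and Davies (1989).

The paper is organised as follows. Section 2 analyses the linearisation of $F$, and Section 3 constructs the chain. Section 4 realises it in $\mathbb R^n$. The main results are stated and proved in Section 5.

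## 2. A linearisation analysis of the solution map

### 2.1. The Cauchy problem and a normal form

The following condition is in force throughout.

**Assumption 2.1.** The function $\phi:\mathbb R^n\to[0,\infty)$ is locally Lipschitz, of polynomial growth and positive outside a ball, and
$$\operatorname*{ess\,sup}_{|x|>a}|\nabla\phi|/\phi\to0\qquad\text{as }a\to\infty .$$

Parabolic rescaling preserves this assumption and subharmonicity, so we take $T=1$. From now on $t$ is the time to maturity, and
$$P_t=e^{t\Delta/2},\qquad u_c(t)=e^{t(\Delta/2+c)}\phi,\qquad F(c)=u_c(1),\qquad c\in L^\infty .$$
Potentials are real unless stated otherwise, and operator norms refer to $L^\infty$. We write $C_0$ for the continuous functions vanishing at infinity, and $W^{j,q}_{ul}$ for the functions with $\sup_x\|f\|_{W^{j,q}(B(x,1))}<\infty$.

A *weight* is a positive function with Lipschitz logarithm. Fix a weight $\rho$ that equals $\phi$ outside a ball, so that $\phi+|\nabla\phi|\le C\rho$. Fix also $\Lambda>\operatorname{Lip}(\log\rho)$.

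Let $s$ lie on a segment from $0$ to a point of the complex disc $|t-1|\le3/4$. The kernel of $P_s$ is dominated by a multiple of a real Gaussian. The Dyson series therefore gives, for every weight $\varpi$ and complex $c\in L^\infty$,
$$
|f|\le\varpi\quad\Longrightarrow\quad|e^{s(\Delta/2+c)}f|\le C\varpi. \tag{2.1}
$$
Here $C$ depends only on $n$ and on bounds for $\|c\|_\infty$ and $\operatorname{Lip}(\log\varpi)$. The series also shows that $u_c(t)/\rho\in L^\infty$ is holomorphic in $(t,c)$. For real $c$ we have $u_c(1)\ge e^{-\|c\|_\infty}P_1\phi\ge\rho/C$. Hence
$$
\Phi(c):=c-\frac{\partial_tu_c(1)}{u_c(1)}+\log\frac{u_c(1)}{\rho}
=-\frac{\Delta F(c)}{2F(c)}+\log\frac{F(c)}{\rho} \tag{2.2}
$$
is a bounded holomorphic map into $L^\infty$ on a uniform complex neighbourhood of each bounded set of real potentials. We write $D\Phi(c)=I-K(c)$.

**Proposition 2.2.** *Let $c,c'\in L^\infty$.*

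*(i) The operator $K(c)$ is local, meaning that $|K(c)k(x)|\le C\|e^{-|x-\cdot|}k\|_\infty$. The constant is uniform for bounded $c$.*

*(ii) $\Phi(c)=\Phi(c')$ if and only if $F(c)=F(c')$. Also, $D\Phi(c)k=0$ implies $DF(c)k=0$.*

*(iii) Let $j\ge0$ and $1\le q\le\infty$. If $F(c)=F(c')$ and $c\in W^{j,q}_{ul}$, then $c'-c\in W^{j+1,q}_{ul}$. Its norm is controlled by $\|c\|_\infty$, $\|c'\|_\infty$ and $\|c\|_{W^{j,q}_{ul}}$.*

*Proof.* The derivative of $u_c(t)$ in the direction $k$ is $\int_0^te^{(t-s)(\Delta/2+c)}(ku_c(s))\,ds$. Applying (2.1) with the weight $\rho e^{|x-\cdot|}$, and then Cauchy's estimate in $t$, gives (i).

For (ii), one implication is (2.2). Suppose that $\Phi(c)=\Phi(c')$. The bounded function $\theta=\log(F(c)/F(c'))$ then solves
$$2\theta=\Delta\theta+\nabla\log\big(F(c)F(c')\big)\cdot\nabla\theta .$$
Since $\Delta F(c)$ and $\Delta F(c')$ are $O(\rho)$, interior estimates show that the drift is bounded and locally Hölder, and that $\theta\in C^2$. At a maximum of $\pm\theta-\tau\sqrt{1+|x|^2}$ we have $\pm\theta\le C\tau$. Letting $\tau\downarrow0$ gives $\theta=0$. If $D\Phi(c)k=0$, the same argument applies to $\theta=DF(c)k/F(c)$, with $c'=c$.

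For (iii), recall that $L^\infty\cap W^{i,q}$ on a ball is an algebra, stable under smooth compositions. We use the identity
$$\tfrac12\Delta\partial_t^lu_c=\partial_t^{l+1}u_c-c\,\partial_t^lu_c$$
and the interior estimate that gains one derivative, which holds for $1\le q\le\infty$. By induction on $i$, if $c\in L^\infty\cap W^{i,q}_{ul}$ then
$$\|\partial_t^lu_c(1)\|_{W^{i+1,q}(B(x,1))}\le C_l\,\rho(x)\qquad\text{for all }l\ge0 .$$
Now $c'-c=(\partial_tu_{c'}(1)-\partial_tu_c(1))/F(c)$. Thus $c'\in W^{i,q}_{ul}$ with $i\le j$ implies $c'-c\in W^{i+1,q}_{ul}$. Starting from $i=0$ proves the claim. $\square$

**Lemma 2.3.** *Let $K$ be local and $I-K$ invertible. Let $S\subset\mathbb R^n$ be nonempty and $d\in L^\infty$. If $|(I-K)d|\le e^{-\operatorname{dist}(\cdot,S)}$, then $|d|\le Ce^{-\mu\operatorname{dist}(\cdot,S)}$. The constants $C,\mu>0$ depend only on the locality constant and on $\|(I-K)^{-1}\|$.*

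*Proof.* Put $\vartheta=\min(\operatorname{dist}(\cdot,S),a)$. For $\mu\le1/2$, locality gives
$$\|e^{\mu\vartheta}Ke^{-\mu\vartheta}-K\|\le C\sup_{r\ge0}e^{-r}(e^{\mu r}-1)\le C\mu .$$
For small $\mu$, the operator $e^{\mu\vartheta}(I-K)e^{-\mu\vartheta}$ therefore has an inverse bounded independently of $a$. So $\|e^{\mu\vartheta}d\|_\infty\le C$, and we let $a\to\infty$. $\square$

### 2.2. Regular potentials

For the datum $1$ and the potential $0$, the derivative of $\Phi$ is
$$B=I-P_1+\int_0^1P_s\,ds .$$
Its Fourier symbol is $(1+1/\sigma)(1-e^{-\sigma})>0$, where $\sigma=|\xi|^2/2$. By Wiener's lemma, $B$ is invertible and $B^{-1}-I$ is convolution with an even integrable function.

**Proposition 2.4.** *Let $c\in C_0$. Then $\Phi(c)\in C_0$, and $G(c):=D\Phi(c)-B$ is compact from $L^\infty$ to $C_0$. In particular $D\Phi(c)$ is Fredholm of index zero on both spaces. Every element of its kernel decays exponentially, and so does $c'-c$ whenever $c'\in C_0$ and $F(c')=F(c)$.*

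*Proof.* For complex $k$ with $\|k\|_\infty\le1$, for $|t-1|\le3/4$ and for large $|x|$, Duhamel's formula and (2.1) give
$$
\Big|\frac{u_{c+k}(t,x)}{\phi(x)}-\big(e^{t(\Delta/2+k)}1\big)(x)\Big|
\le C\sup_y e^{-\Lambda|x-y|}\Big(\Big|\frac{\phi(y)}{\phi(x)}-1\Big|+|c(y)|\Big). \tag{2.3}
$$
The right side tends to zero as $|x|\to\infty$, by Assumption 2.1. Cauchy's estimates in $t$ and $k$ show that $\Phi(c)\in C_0$ and that $\|1_{|x|>a}G(c)\|\to0$ as $a\to\infty$.

The Laplacians of $u_{c+k}(1)$ and $\partial_tu_{c+k}(1)$ are $O(\rho)$, hence so are their gradients. Thus $G(c)$ maps the unit ball to a uniformly Lipschitz family. Compactness follows from the Arzelà–Ascoli theorem.

In both decay statements, the function $d$ in question solves $(B+G)d=0$. Here $G$ is $G(c)$ or its average along the segment from $c$ to $c'$. For large $a$ the operator $B+1_{|x|>a}G$ is invertible, and it maps $d$ to a compactly supported function. Lemma 2.3 applies. $\square$

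We call $c_*\in C_c^\infty$ *regular* if $D\Phi(c_*)$ is invertible on $L^\infty$.

**Proposition 2.5.** *If $\phi$ is subharmonic, then $c_*=0$ is regular.*

*Proof.* Let $D\Phi(0)k=0$ with $k$ real, and put $g(t)=\int_0^tP_s(ku_0(t-s))\,ds$. By Propositions 2.2 and 2.4, $g(1)=0$ and $k$ decays exponentially. Since $\partial_tg=\frac12\Delta g+ku_0$, we obtain
$$ku_0(1)=\partial_tg(1)=P_1(k\phi)+\int_0^1P_{1-s}\big(k\,\partial_su_0(s)\big)\,ds .$$
Subharmonicity gives $\partial_su_0\ge0$, and $\phi+\int_0^1\partial_su_0\,ds=u_0(1)>0$. If $k$ took both signs on sets of positive measure, strict positivity of the heat kernel would give
$$|k|u_0(1)<P_1(|k|\phi)+\int_0^1P_{1-s}\big(|k|\,\partial_su_0(s)\big)\,ds\qquad\text{a.e.}$$
This is impossible, because both sides have the same finite integral. So $k$ has one sign, and $g(1)=0$ forces $k=0$. An injective Fredholm operator of index zero is invertible. $\square$

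A set $Z\subset\mathbb R^n$ is *$L$-separated* if its points are at distance at least $L$ from one another and from the origin. We always take $L\ge4$ so large that $\rho=\phi$ and $c_*=0$ on $\{|x|\ge L-2\}$.

In dimension one, our membranes will act as walls. For $n=1$, let $P^Z_t$ be the Neumann heat semigroup on the components of $\mathbb R\setminus Z$. For $n\ge2$, let $P_t^Z=P_t$. Define $u^Z_c$, $\Phi^Z$, $K^Z$ and $B^Z$ with this semigroup in place of $P_t$.

**Lemma 2.6.** *Let $c_*$ be regular. If $L$ is large, then $D\Phi^Z(c_*)$ has an inverse bounded uniformly over all $L$-separated $Z$.*

*Proof.* Only $n=1$ needs an argument. On each component, $P_t^Z$ acts by even reflection followed by $P_t$. Folding the line does not increase distances, so (2.1) and (2.3) hold uniformly in $Z$. Reflection also shows that $(B^Z)^{-1}$ exists and is uniformly bounded.

Put $G=G(c_*)$ and $G^Z=D\Phi^Z(c_*)-B^Z$. By (2.3), $\|1_{|x|>a}G^Z\|\to0$ as $a\to\infty$, uniformly in $Z$. For fixed $a$ and $L\to\infty$,
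$$\|1_{|x|\le a}(G^Z-G)\|\to0,\qquad\big\|\big((B^Z)^{-1}-B^{-1}\big)1_{|x|\le a}\big\|\to0 .$$
For the first limit, note that $|f|\le\varpi$ implies $|(P_s^Z-P_s)f|\le Ce^{|x|-L}\varpi$, and telescope in the Dyson series. The second holds because $B^{-1}-I$ has an integrable kernel. Hence $I+(B^Z)^{-1}G^Z$ converges in norm to the invertible operator $I+B^{-1}G$. $\square$

## 3. A four-state case study

A *regular pair* for a smooth map between spaces of equal finite dimension consists of two distinct points that have the same image and invertible Jacobians. By the inverse function theorem, a regular pair persists, slightly displaced, under small $C^1$ perturbations. The limits below hold locally uniformly for complex arguments, and therefore in $C^1$.

Given $\pi_1,\dots,\pi_4>0$ and $\gamma_1,\gamma_2,\gamma_3>0$, put $\gamma_0=\gamma_4=0$ and define the generator
$$(Qf)_i=\frac{\gamma_i(f_{i+1}-f_i)-\gamma_{i-1}(f_i-f_{i-1})}{\pi_i},\qquad i=1,\dots,4 .$$
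Write $\xi_y(t)=e^{t(Q+\operatorname{diag}y)}\mathbf 1$ for $y\in\mathbb R^4$.

**Proposition 3.1.** *For each $D>0$ one can choose $\pi$ and $\gamma$, with $\sum_i\pi_i=1/n$, so that $y\mapsto\xi_y(1)$ has a regular pair $y^0,y^1$ with $|y^0_1-y^1_1|>D+1$.*

*Proof.* Let $H$ be a symmetric tridiagonal $\ell\times\ell$ matrix with variable diagonal $y$ and fixed off-diagonal entries $b_i>0$. Put $U=e^He_1$ and $g(\lambda)=(\lambda-H)^{-1}$.

Append a state with diagonal entry $E+\zeta$ and coupling $b$, where $b^2=E^\sigma e^{-E}$ and $\sigma$ is fixed. Call the new matrix $H^+$, and put $U^+=e^{H^+}e_1$. With $d(\lambda)=\lambda-E-\zeta-b^2g_{\ell\ell}(\lambda)$, Schur's formula reads
$$(\lambda-H^+)^{-1}_{i1}=g_{i1}+\frac{b^2g_{i\ell}g_{\ell1}}{d}\quad(i\le\ell),\qquad(\lambda-H^+)^{-1}_{\ell+1,1}=\frac{b\,g_{\ell1}}{d}.$$
Integrate against $e^\lambda$ over a fixed circle around the spectrum of $H$ and over the unit circle around $E+\zeta$. On the second circle, $1/d=1/(\lambda-E-\zeta)+O(b^2)$. For bounded $(y,\zeta)$ and $E\to\infty$, this gives
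$$
U_i^+=U_i+A\,g_{i\ell}(E+\zeta)+O(e^{-E/2}),\qquad bU^+_{\ell+1}=A+O(e^{-E/2}), \tag{3.1}
$$
where $A=E^\sigma e^\zeta g_{\ell1}(E+\zeta)$.

*Two states.* Take $\ell=2$ and $b_1=1$. The terms of the Dyson series with no jump and with two jumps give
$$U_1(2\tau,-\tau)\ge e^{2\tau}+\int_0^1(1-s)e^{\tau(2-3s)}ds ,$$
which tends to infinity as $\tau\to\pm\infty$. By Sard's theorem, the function on the left has arbitrarily large regular values. Hence
$$(y_1,y_2)\mapsto(U_1,\;y_1+2y_2) \tag{3.2}$$
has a regular pair whose first coordinates differ by more than $D+1$.

*Three states.* Apply (3.1) with $\ell=2$, $\sigma=9/2$ and $\zeta=0$. We have
$$g_{12}(E)=\frac1{(E-y_1)(E-y_2)-1},\qquad g_{22}(E)=(E-y_1)\,g_{12}(E).$$
Therefore
$$U_1^+=U_1+E^{1/2}+O(E^{-1/2}),\qquad U_2^+=E^{3/2}+E^{1/2}(y_1+2y_2)+O(1).$$
So $(U_1^+-E^{1/2},\,E^{-1/2}U_2^+-E)$ converges to (3.2). Fix a large value $E=E_*$, and rename this three-state system $H$, $U$. With $y_3=E_*$ held fixed, the map $(y_1,y_2)\mapsto(U_1,U_2)$ has a regular pair.

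*Four states.* The last state serves to hold $y_3$ fixed. Apply (3.1) with $\ell=3$, $\sigma=11/2$ and a new parameter $E\to\infty$. Now
$$A=b_2E^{5/2}e^\zeta\big(1+O(E^{-1})\big),\qquad g(E+\zeta)=E^{-1}I+E^{-2}(H-\zeta)+O(E^{-3}).$$
Consequently
$$
\Big(U_1^+,\;\;U_2^+-b_2E^{-2}bU_4^+,\;\;E^{-1/2}\big(U_3^+-E^{-1}bU_4^+\big),\;\;E^{-5/2}bU_4^+\Big)
$$
converges to
$$\big(U_1,\;U_2,\;b_2e^\zeta(y_3-\zeta),\;b_2e^\zeta\big).$$
The Jacobian of this limit is block triangular, so the limit has a regular pair with $y_3=E_*$ and $\zeta=0$. The converging map is an invertible linear transform of $U^+$. Hence $U^+$ has a regular pair for large $E$.

Finally, replace $e_1$ by a nearby vector $a$ with positive entries, and put $\pi_i=a_i^2$ and $\gamma_i=b_ia_ia_{i+1}$. Then $\operatorname{diag}(a)^{-1}H^+\operatorname{diag}(a)=Q+\operatorname{diag}y$ after a fixed translation of the diagonal variables, and $a$ becomes $\mathbf 1$. Multiplying $\pi$ and $\gamma$ by a common constant leaves $Q$ unchanged and gives the normalisation. Every perturbation can be taken small enough to keep the first coordinates more than $D+1$ apart. $\square$

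The discrete counterpart of (2.2), with componentwise operations at $t=1$, is
$$\Psi(y)=y-\frac{\partial_t\xi_y}{\xi_y}+\log\xi_y=-\frac{Q\xi_y}{\xi_y}+\log\xi_y .$$
The derivative of the last expression with respect to $\log\xi$ sends $\theta$ to $\big(\theta_i+\sum_{j\ne i}Q_{ij}\frac{\xi_j}{\xi_i}(\theta_i-\theta_j)\big)_i$. It is strictly diagonally dominant. So $y^0,y^1$ is also a regular pair for $\Psi$.

## 4. A realisation of the chain by thin membranes

### 4.1. The membranes

Fix the chain of Proposition 3.1 and an $L$-separated set $Z$. In this section constants are independent of $Z$ and of the small parameter $\varepsilon$.

Define $0=r_0<\dots<r_4=1$ by $r_i^n-r_{i-1}^n=n\pi_i$. On $B(z,1)$, $z\in Z$, we use the coordinate
$$r=|x-z|\quad(n\ge2),\qquad r=x-z+\varepsilon/2\quad(n=1).$$
Let $\beta$ be smooth and nondecreasing, with $\beta=0$ on $(-\infty,-1]$ and $\beta=1$ on $[1,\infty)$. Put $\beta_i(r)=\beta((r-\varepsilon r_i)/\varepsilon^4)$, and call $\{|r-\varepsilon r_i|\le\varepsilon^4\}$ the $i$-th *membrane*. When $n\ge2$, there is no membrane with $i=0$, and we set $\beta_0=1$. Define
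$$
\frac1w=1+\sum_{i=0}^4R_i\beta_i',\qquad R_0=R_4=\varepsilon^{-2},\qquad R_i=\frac{r_i^{n-1}}{2\varepsilon\gamma_i}\quad(i=1,2,3),
$$
and let $w=1$ away from these balls. Set
$$\psi=\sqrt w,\qquad V_\varepsilon=-\frac{\Delta\psi}{2\psi},\qquad\mathcal L=\frac1{2w}\operatorname{div}(w\nabla\,\cdot).$$
Then $(\frac12\Delta+V_\varepsilon)(\psi f)=\psi\mathcal Lf$. The potential $V_\varepsilon$ is smooth and supported in the membranes. We have $w\le1$, and both $1/w$ and $|V_\varepsilon|$ are bounded by a power of $1/\varepsilon$.

Let $\Gamma$ be the union of the membranes. The *cells* are $S_{z,i}=\{\varepsilon r_{i-1}\le r<\varepsilon r_i\}\setminus\Gamma$, and $\Omega$ is the complement of all cells and membranes. The functions $\chi_{z,i}=\beta_{i-1}-\beta_i$, $1\le i\le 4$, and $\chi=1-\sum_{z,i}\chi_{z,i}$ form a smooth partition of unity. They equal one on $S_{z,i}$ and on $\Omega$, respectively.

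Write $\langle f\rangle_{z,i}$ for the mean of $f$ over $\{\varepsilon r_{i-1}<r<\varepsilon r_i\}$ with respect to $w\,dx$. Let $f^\circ$ be the mean of $f$ over $\{|x-z|=2\varepsilon\}$ if $n\ge2$. If $n=1$, let $f^\circ(x)=f(z\pm2\varepsilon)$ for $\pm(x-z)>0$. Choose a smooth function $\vartheta$ with values in $[0,1]$ that vanishes on $B(0,3)$ and equals one outside $B(0,4)$. Define
$$\mathcal Ef=f^\circ+\vartheta\big((x-z)/\varepsilon\big)(f-f^\circ)$$
near each $z$, and $\mathcal Ef=f$ elsewhere.

**Lemma 4.1.** *There is $\alpha=\alpha(n)\in(0,1]$ with the following property. If $|f|+|\mathcal Lf|\le1$ on $B(z,1)$, then*
$$\langle\mathcal Lf\rangle_z=Q\langle f\rangle_z+O(\varepsilon),\qquad f=\chi\,\mathcal Ef+\sum_i\chi_{z,i}\langle f\rangle_{z,i}+O(\varepsilon^\alpha)\quad\text{on }B(z,1).$$
*On $B(z,4\varepsilon)\setminus\{z\}$, the function $\Delta\mathcal Ef$ is $O(\varepsilon^{\alpha-2})$ if $n\ge2$, and $O(1)$ if $n=1$.*

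*Proof.* We may take $f$ real and translate $z$ to the origin. Let $\bar f(r)$ be the spherical mean of $f$ if $n\ge2$, and $\bar f=f$ if $n=1$.

*Angular variation, $n\ge2$.* Fix a unit vector $e$. Let $g$ be the difference between $f$ and its reflection in $e^\perp$. Then $|\mathcal Lg|\le2$, and $g=0$ on $e^\perp$. On the half-ball $\{r<1/2,\ e\cdot x>0\}$, put $s=e\cdot x/r$ and
$$a(r)=\big(\varepsilon\ell(r/\varepsilon)\big)^\alpha ,$$
where $\ell$ is smooth, positive, constant on $[0,2]$ and equal to the identity on $[3,\infty)$. The spherical Laplacian of $s^{1/2}$ is
$$-\tfrac14(1-s^2)s^{-3/2}-\tfrac{n-1}2s^{1/2}\le-\tfrac14 .$$
Since $a$ is constant where $w\ne1$, for small $\alpha$ we get
$$\mathcal L(as^{1/2})\le ar^{-2}\big(C_n\alpha-\tfrac18\big)\le-1/C .$$
The interior gradient estimate gives $|g|\le Cs$ on $r=1/2$. The maximum principle now yields $|g|\le Cas^{1/2}$. Any two points of a sphere are exchanged by a reflection, so
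$$f=\bar f+O(\varepsilon^\alpha)\quad\text{on }B(0,5\varepsilon). \tag{4.1}$$

*Radial variation, $n\ge1$.* The flux $J=w\bar f'$ satisfies
$$(r^{n-1}J)'=2wr^{n-1}\overline{\mathcal Lf}. \tag{4.2}$$
For $n\ge2$ this gives $|J|\le2r/n$. In every dimension, therefore, $|J'|\le4$. Across the $i$-th membrane, $\bar f$ changes by
$$\int J/w\,dr=(R_i+2\varepsilon^4)\big(J(\varepsilon r_i)+O(\varepsilon^4)\big).$$
Since $|\bar f|\le1$, it follows that $J(\varepsilon r_i)=O(\varepsilon^2)$ for $i=0,4$. (For $n\ge2$, simply $J(0)=0$.) Hence $J=O(\varepsilon)$ on $B(0,5\varepsilon)$. Integrating $\bar f'=J/w$ there, we find
$$\bar f=\text{const}+\sum_iR_iJ(\varepsilon r_i)\beta_i+O(\varepsilon^2). \tag{4.3}$$

The membranes occupy a fraction $O(\varepsilon^3)$ of each shell. So (4.1) and (4.3) give the representation of $f$, and
$$(\varepsilon r_i)^{n-1}J(\varepsilon r_i)=2\varepsilon^n\gamma_i\big(\langle f\rangle_{z,i+1}-\langle f\rangle_{z,i}+O(\varepsilon^2)\big),\qquad i=1,2,3 .$$
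For $i=0,4$ the left side is $O(\varepsilon^{n+1})$. Integrate (4.2) over the $i$-th shell, on which $\int wr^{n-1}dr=\varepsilon^n\pi_i(1+O(\varepsilon^3))$. This gives the formula for $\langle\mathcal Lf\rangle_z$.

Finally, on $2\varepsilon\le|x|\le5\varepsilon$ we have $|\Delta f|\le2$ and $f-f^\circ=O(\varepsilon^\alpha)$, with $O(\varepsilon^2)$ when $n=1$. The interior gradient estimate at scale $\varepsilon$ gives the bound on $\Delta\mathcal Ef$. $\square$

### 4.2. Approximation of the solution

For complex $h\in L^\infty$, let $\bar h_z\in\mathbb C^4$ be the vector of means of $h$ over the cells $S_{z,i}$. We compare
$$v=\frac{u_{V_\varepsilon+h}}{\psi}=e^{t(\mathcal L+h)}\frac\phi\psi\qquad\text{and}\qquad\tilde v=\chi\,u^Z_{h1_\Omega}+\sum_{z,i}\chi_{z,i}\,\phi(z)\,(\xi_{\bar h_z})_i .$$

**Proposition 4.2.** *Let $M>0$. As $\varepsilon\to0$, uniformly in $Z$ and in $\|h\|_\infty\le M$,*
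$$\big\|(v-\tilde v)(1)/\rho\big\|_\infty+\big\|\partial_t(v-\tilde v)(1)/\rho\big\|_\infty\to0 .$$
*The same holds for $u^Z_h-u^Z_{h1_\Omega}$ in place of $v-\tilde v$.*

*Proof.* We first prove a time-integrated estimate with an algebraic rate. Interpolation will then give the time derivative.

*Step 1: the initial value.* There is a smooth $\rho_1$, comparable to $\rho$ and constant on each $B(z,1)$, with $|\Delta\rho_1|\le C\rho_1$. Thus $\mathcal L\rho_1\le C\rho_1$, and for $0\le t\le2$,
$$e^{t\mathcal L}\rho\le C\rho,\qquad|e^{t(\mathcal L+h)}f|\le Ce^{t\mathcal L}|f| .$$
Put $\delta=\varepsilon^{\alpha/2}$. Mollifying and cutting off at scale $\delta$, we obtain a smooth $\phi_\delta$ that is constant on each $B(z,\delta)$ and satisfies
$$|\phi_\delta-\phi|\le C\delta\rho,\qquad|\Delta\phi_\delta|\le C\rho/\delta .$$
Then $|\phi/\psi-\phi_\delta|\le C\rho(\delta+q)$, where $q=1_\Gamma/\psi$.

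The mean $\bar q$ of $q$ over $B(z,2\varepsilon)$ with respect to $w\,dx$ is $O(\varepsilon^3)$. On this ball, solve $\mathcal Lg_z=\bar q-q$ for a function of $r$ with zero flux at the boundary. Formula (4.2) gives $|wg_z'|\le C\varepsilon^4$, while $\int dr/w\le C\varepsilon^{-2}$. So we may take $|g_z|\le C\varepsilon^2$.

Extend $g_z$ by its boundary values, and multiply by a fixed cutoff that equals one on $B(z,1/2)$ and is supported in $B(z,1)$. The sum $g=\sum_z\rho(z)g_z$ satisfies $|g|\le C\varepsilon^2\rho$ and $\rho q\le C(-\mathcal Lg+C\varepsilon^2\rho)$. Hence
$$\int_0^2e^{t\mathcal L}(\rho q)\,dt\le C(g-e^{2\mathcal L}g)+C\varepsilon^2\rho\le C\varepsilon^2\rho .$$
For $v_\delta=e^{t(\mathcal L+h)}\phi_\delta$, we conclude that $\int_0^2|v-v_\delta|\,dt\le C\delta\rho$.

*Step 2: cells and exterior.* Since $\mathcal L\phi_\delta=\frac12\Delta\phi_\delta$, we have $\partial_tv_\delta=e^{t(\mathcal L+h)}(\frac12\Delta+h)\phi_\delta$. Therefore
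$$|v_\delta|+|\partial_tv_\delta|+|\mathcal Lv_\delta|\le C\rho/\delta\qquad(0<t\le2).$$
Apply Lemma 4.1 at each time, noting that $\varepsilon^\alpha/\delta=\delta$. It gives
$$\partial_t\langle v_\delta\rangle_z=(Q+\operatorname{diag}\bar h_z)\langle v_\delta\rangle_z+O(\delta\rho(z)).$$
By Gronwall's lemma, $\langle v_\delta\rangle_z=\phi(z)\xi_{\bar h_z}+O(\delta\rho(z))$.

The function $\mathcal Ev_\delta$ starts from $\phi_\delta$, and it satisfies the Neumann conditions at $Z$ when $n=1$. Its residual $(\partial_t-\frac12\Delta-h1_\Omega)\mathcal Ev_\delta$ vanishes outside $Z_\varepsilon=\bigcup_zB(z,4\varepsilon)$. On $Z_\varepsilon$ the residual is $O(\rho\delta\varepsilon^{-2})$ if $n\ge2$, and $O(\rho/\delta)$ if $n=1$. Gaussian kernel bounds give
$$
\int_0^2P_t^Z(\rho1_{Z_\varepsilon})\,dt\le\begin{cases}C\rho\,\varepsilon^2\log(1/\varepsilon),&n\ge2,\\ C\rho\,\varepsilon,&n=1.\end{cases} \tag{4.4}
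$$
By Duhamel's formula, $|\mathcal Ev_\delta-u^Z_{h1_\Omega}|\le C\rho\,\delta\log(1/\varepsilon)$. Together with Step 1 and the representation in Lemma 4.1, this proves
$$\int_0^2|v-\tilde v|\,dt\le C\varepsilon^{\alpha/3}\rho. \tag{4.5}$$
By (4.4), the same bound holds for $u_h^Z-u^Z_{h1_\Omega}$.

*Step 3: the time derivative.* Fix $x$ and let $d\nu=w(y)e^{-2\Lambda|y-x|}dy$. Integration by parts gives
$$\Big|\big\langle-(\mathcal L+h)f,f\big\rangle_\nu-\tfrac12\|\nabla f\|_\nu^2\Big|\le\Lambda\|\nabla f\|_\nu\|f\|_\nu+M\|f\|_\nu^2 .$$
So $\mathcal L+h$ generates an analytic semigroup on $L^2(\nu)$, with constants depending only on $\Lambda$ and $M$. Moreover $\|\phi/\psi\|_\nu\le C\rho(x)$. It follows that
$$\|\partial_t^lu_{V_\varepsilon+h}(t)\|_{L^2(B(x,1))}\le C_l\,\rho(x),\qquad\tfrac12\le t\le2 .$$
Each of these derivatives solves the heat equation with the potential $V_\varepsilon+h$. Apply the local $L^2$–$L^\infty$ estimate on parabolic cylinders of radius $(4+\|V_\varepsilon+h\|_\infty)^{-1/2}$, and divide by $\psi$. We obtain
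$$|\partial_t^lv|\le C_l\,\varepsilon^{-A}\rho,\qquad1\le t\le\tfrac32 ,$$
with an exponent $A$ that does not depend on $l$. The corresponding derivatives of $\tilde v$, $u_h^Z$ and $u^Z_{h1_\Omega}$ are $O(\rho)$ by Cauchy's estimate.

Taylor's formula and the equivalence of norms on polynomials give, for any smooth function $f$ of time,
$$|f(1)|+\tau|f'(1)|\le C_l\Big(\tau^{-1}\int_1^{1+\tau}|f|\,dt+\tau^l\sup_{[1,1+\tau]}|f^{(l)}|\Big).$$
Take $\tau=\varepsilon^{\alpha/9}$, choose $l$ with $(l-1)\alpha/9>A$, and use (4.5). Both claims follow. $\square$

## 5. A lower bound for the inverse problem

We can now make a binary choice at each point of $Z$ without changing the solution.

**Theorem 5.1.** *Let $\phi$ satisfy Assumption 2.1, let $T=1$, and let $c_*$ be regular. (If $\phi$ is subharmonic, one can take $c_*=0$.) For each $D>0$ there are $L,\eta,\kappa>0$ and $V\in C_c^\infty(B(0,1))$ with the following property. Let $Z$ be a nonempty $L$-separated set, finite or infinite, and let*
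$$\Big\|c-c_*-\sum_{z\in Z}V(\cdot-z)\Big\|_\infty<\eta .$$
*Then there are potentials $c_\omega\in L^\infty$, $\omega\in\{0,1\}^Z$, such that:*

*(i) $F(c_\omega)=F(c)$ on $\mathbb R^n$.*

*(ii) If $\omega_z\ne\omega_z'$, then $|c_\omega-c_{\omega'}|\ge D$ on a subset of $B(z,1)$ of measure $\kappa$.*

*(iii) If $c\in W^{j,q}_{ul}$, with $j\ge0$ and $1\le q\le\infty$, then*
$$\|c_\omega-c\|_{W^{j,q}(B(x,1))}\le Ce^{-\mu\operatorname{dist}(x,Z)} .$$
*The constants $C,\mu>0$ are independent of $Z$ and $\omega$, and depend on $c$ only through a bound for $\|c\|_{W^{j,q}_{ul}}$.*

*Proof.* Take $L$ from Lemma 2.6 and the chain from Proposition 3.1. With all functions evaluated at $t=1$, define
$$\Phi_\varepsilon(h)=h-\frac{\partial_tv}v+\log\frac v\rho,\qquad\tilde\Phi(h)=h-\frac{\partial_t\tilde v}{\tilde v}+\log\frac{\tilde v}\rho=:h-\mathcal N(h).$$
We have $\Phi_\varepsilon(h)=\Phi(V_\varepsilon+h)-V_\varepsilon-\log\psi$. The function $\mathcal N(h)$ depends only on $h1_\Omega$ and on the means $\bar h_z$. Until $\varepsilon$ is fixed, all bounds are uniform in $\varepsilon$, $Z$ and $\omega$.

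*Solutions of the approximate problem.* Put
$$\hat h_\omega=c_*+\sum_{z,i}y_i^{\omega_z}\chi_{z,i},$$
and write $\hat h_0$ for the choice $\omega\equiv0$. On $\Omega$ we have $\tilde\Phi(\hat h_\omega)=\Phi^Z(c_*)$. On $S_{z,i}$ we have $\tilde\Phi(\hat h_\omega)=\Psi_i(y^{\omega_z})+\log(\phi(z)/\rho)$. Neither depends on $\omega$. Hence
$$\tilde h_\omega=\hat h_\omega+\tilde\Phi(\hat h_0)-\tilde\Phi(\hat h_\omega)$$
differs from $\hat h_\omega$ only on the membranes. So $\mathcal N(\tilde h_\omega)=\mathcal N(\hat h_\omega)$, and
$$\tilde\Phi(\tilde h_\omega)=\tilde\Phi(\hat h_0),\qquad\|\tilde h_\omega\|_\infty\le M$$
for a uniform constant $M$.

*Invertibility.* The second claim of Proposition 4.2 and Cauchy's estimate give $\|K^Z(c_*)1_{\Omega^c}\|\to0$. By Lemma 2.6, $I-K^Z(c_*)1_\Omega$ has a uniformly bounded inverse for small $\varepsilon$. This operator is block triangular, so the same holds for
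$$I-1_\Omega K^Z(c_*)1_\Omega. \tag{5.1}$$

Consider the equation $D\tilde\Phi(\tilde h_\omega)k=f$. Its restriction to $\Omega$ determines $k1_\Omega$, by (5.1). Its means over the cells read $D\Psi(y^{\omega_z})\bar k_z=\bar f_z$, and these determine each $\bar k_z$. Then $k=f+D\mathcal N(\tilde h_\omega)k$ defines the solution everywhere. Thus $D\tilde\Phi(\tilde h_\omega)$ has a uniformly bounded inverse.

*Exact solutions.* For real $h$ with $\|h\|_\infty\le M+1$, we have $\tilde v(1)\ge\rho/C$. By Proposition 4.2, there is a fixed complex neighbourhood of this ball on which $\tilde\Phi$ and $\Phi_\varepsilon$ are holomorphic and uniformly bounded, and on which their difference tends to zero uniformly. By Cauchy's estimates, on the real ball their second derivatives are bounded and $D\Phi_\varepsilon-D\tilde\Phi\to0$.

The inverse function theorem therefore applies with uniform radii. For every sufficiently small $\delta_1\in(0,1/2)$ there is $\delta_2>0$ such that, for small $\varepsilon$ and all $\omega$,
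$$\Phi_\varepsilon\big(\{\|h-\tilde h_\omega\|_\infty<\delta_1\}\big)\supset\{\|f-\tilde\Phi(\hat h_0)\|_\infty<\delta_2\}.$$
Here both balls consist of real functions. For small $\eta\le\delta_1$ and small $\varepsilon$, the ball on the right contains $\Phi_\varepsilon(h)$ whenever $\|h-\hat h_0\|_\infty<\eta$.

The potential $V_\varepsilon+\hat h_0$ has the form $c_*+\sum_zV(\cdot-z)$, which defines $V$. Given $c$ as in the theorem, put $h=c-V_\varepsilon$. Choose $h_\omega$ within $\delta_1$ of $\tilde h_\omega$ with $\Phi_\varepsilon(h_\omega)=\Phi_\varepsilon(h)$, and set $c_\omega=V_\varepsilon+h_\omega$. Proposition 2.2(ii) gives (i). On the cell $S_{z,1}$ we have $|c_\omega-y_1^{\omega_z}|<1/2$, which gives (ii).

*Decay.* The difference $d=c_\omega-c$ satisfies $d=\bar Kd$, where $\bar K=\int_0^1K(c+sd)\,ds$. Along the segment, $\|(h+sd)1_\Omega-c_*\|_\infty\le\delta_1$. Therefore
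$$\|1_\Omega\bar K1_\Omega-1_\Omega K^Z(c_*)1_\Omega\|\le C\delta_1+o(1)\qquad(\varepsilon\to0).$$
Fix first $\delta_1$ and then $\varepsilon$ so small that, by (5.1), the operator $I-1_\Omega\bar K1_\Omega$ has a uniformly bounded inverse. With $\varepsilon$ fixed, $\bar K$ is local with a constant independent of $Z$ and $\omega$. Thus
$$\big|(I-1_\Omega\bar K1_\Omega)(1_\Omega d)\big|=\big|1_\Omega\bar K(1_{\Omega^c}d)\big|\le Ce^{-\operatorname{dist}(\cdot,Z)} .$$
Lemma 2.3 gives $|d|\le Ce^{-\mu\operatorname{dist}(\cdot,Z)}$. Interpolating on unit balls with the bound of Proposition 2.2(iii) proves (iii), with $\mu/(j+1)$ in place of $\mu$. $\square$

For the qualitative conclusion, the existence of a regular potential is not needed.

**Theorem 5.2.** *Let $n\ge1$, $T>0$, $m\in\mathbb N$ and $1\le p<\infty$, with $mp>n$. Let $\phi$ satisfy Assumption 2.1.*

*(i) For each $N$ there is a nonempty open set $\mathcal U\subset W^{m,p}$ such that, for every $c\in\mathcal U$, the equation $F(c')=F(c)$ has at least $N$ solutions $c'\in W^{m,p}$.*

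*(ii) There is a continuum of smooth potentials, each bounded together with all its derivatives, on which $F$ is constant.*

*Proof.* Rescale to $T=1$, and recall that $W^{m,p}$ embeds continuously in $C_0$. Suppose first that a regular potential exists. Theorem 5.1 with a finite set $Z$ such that $2^{|Z|}\ge N$ gives (i). With $Z$ infinite, $c=c_*+\sum_zV(\cdot-z)$ and $q=\infty$, it gives (ii).

Suppose now that no regular potential exists, and consider the Fredholm map $\Phi:C_0\to C_0$. The set on which $\dim\ker D\Phi$ takes its minimum value $d$ is open. It therefore meets $C_c^\infty$, so $d\ge1$ by Proposition 2.4.

Near a point of this set, the inverse function theorem provides coordinates in which $\Phi$ is $(a,b)\mapsto(a,g(a,b))$, with $b$ and $g$ in $\mathbb R^d$. The kernel has dimension $d$ at all nearby points, so $\partial_bg=0$. Hence there is a nonempty open subset of $C_0$ in which every $c$ has a continuum of $c'\in C_0$ with $F(c')=F(c)$.

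Each difference $c'-c$ decays exponentially, by Proposition 2.4. By Proposition 2.2(iii) and interpolation, it belongs to $W^{m,p}$ if $c$ does, and it is a Schwartz function if $c\in C_c^\infty$. Both claims follow. $\square$

We finish with the consequence for learning the inverse operator. Define the optimal reconstruction error
$$e(R)=\inf_{\mathcal R}\ \sup_{\|c\|_{W^{m,p}}\le R}\big\|\mathcal R(F(c))-c\big\|_{L^p}.$$
The infimum runs over all maps $\mathcal R:C(\mathbb R^n)\to L^p$, so it includes every neural network, whatever its size or encoding.

**Corollary 5.3.** *In the setting of Theorem 5.2, let $\phi$ also be subharmonic. There are $R_0,R_1,\kappa>0$ such that*
$$e(R)=0\quad\text{for }R\le R_0,\qquad\kappa R\le e(R)\le R\quad\text{for }R\ge R_1 .$$
*For $R\ge R_1$, the ball of radius $R$ in $W^{m,p}$ contains at least $\exp(\kappa R^p)$ Schwartz functions that have a common image under $F$ and are pairwise at distance at least one in $L^\infty$.*

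*Proof.* Rescale to $T=1$, and choose $D$ so that it corresponds to distance one before rescaling. By Proposition 2.5 and the inverse function theorem, $\Phi$ is injective near $0$ in $L^\infty$. So is $F$, by (2.2). This gives $e(R)=0$ for small $R$. The map $\mathcal R=0$ gives $e(R)\le R$.

Apply Theorem 5.1 with $c_*=0$, a finite set $Z$ and $c=\sum_zV(\cdot-z)$. By (iii), the $2^{|Z|}$ potentials $c_\omega$ are Schwartz functions, and
$$\|c_\omega\|_{W^{m,p}}^p\le C|Z|+C\int e^{-p\mu\operatorname{dist}(x,Z)}dx\le C'|Z| .$$
Take $|Z|=\lfloor R^p/C'\rfloor$. The count and the separation follow from (ii). Also by (ii), the potentials with $\omega\equiv0$ and $\omega\equiv1$ are at $L^p$ distance at least a constant times $|Z|^{1/p}$. Any $\mathcal R$ errs by half this distance on one of them. $\square$

**Remark 5.4.** The corollary applies with $n=m=1$, $p=2$, $T=1$ and $\phi(x)=x^2$, which is the operator in the numerical study of Benth, Detering and Galimberti. The lower bound on the error already holds on a two-point set, so restricting to compact sets does not by itself remove it. Our potentials are very large, however, and we make no claim about the five-dimensional cube on which their network is trained. Nor do we treat observations for several payoffs or several times, or payoffs such as a call, which vanish on an unbounded set.
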